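\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}

\begin{document}

\title{Predicting Analytic Flows from a Fixed Observable\\ at a Generic Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pattern matching assumes that a few equally spaced past values determine the next one. For a deterministic flow, Takens-type theorems justify this after the observable or the dynamics has been perturbed. We keep both fixed and vary only the resolution, that is, the sampling interval.
Consider a complete real-analytic flow in dimension $D$ and any real-analytic observable. We prove that at all but countably many resolutions, $2D$ lags determine the entire continuous-time signal for almost every state that has no \emph{free frequency}. This is an explicit first-order degeneracy, modeled on a sinusoid of unknown frequency.
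For a compactly supported ergodic measure, $2D$ lags determine the signal almost surely, whatever the analytic observable, if the Lyapunov exponents are simple or if the measure is hyperbolic and the manifold is compact.
With two generic resolutions, $D+1$ samples suffice for almost every state, with no condition on frequencies. The number $D+1$ is optimal for all $D$, and $2D$ is optimal for $D\le2$.
Finally, for such measures that give no mass to analytic hypersurfaces, we obtain a rate for the $k$-nearest neighbor predictor without any mixing assumption.
\end{abstract}

\section{Introduction}

Yang and Ding \cite{yang} predict a time series by matching its last $d$ values against the past, at several resolutions. Their analysis postulates that the series is an autoregression of finite order with a Lipschitz regression function. This leaves a basic question open. A recorded series is usually one measurement of a larger system, and changing the resolution changes the regression problem. At which resolutions does a short pattern determine the future, how many lags are needed, and does a second resolution add anything?

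We study these questions for series generated by deterministic flows. The usual answer there is Takens' theorem, which holds for a \emph{generic} observable. An analyst is given one system and one sensor, and the theorem does not say whether that pair is generic. The quantity the analyst does choose is the resolution. We show that this single parameter can take the place of a generic observable. The results below concern a complete analytic flow in dimension $D$ and an analytic observable, and each excludes countably many resolutions.

\begin{enumerate}
\item Outside a countable union of lower-dimensional submanifolds, $2D$ lags determine the signal at every state without a free frequency (Theorem~\ref{thm:one}).
\item Outside such a set, $D$ lags and one sample at a second resolution determine the signal, with or without free frequencies (Theorem~\ref{thm:two}).
\item Under a condition on the Lyapunov spaces of a compactly supported ergodic measure, the series is almost surely an exact autoregression of order $2D$ (Theorem~\ref{thm:erg}). The condition does not involve the observable. In dimension three it follows from positive entropy, so six lags suffice.
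\item If that measure also gives no mass to analytic hypersurfaces, pattern matching converges at a rate set by the covering dimension of its support (Theorem~\ref{thm:knn}).
\end{enumerate}

The usual transversality argument is not available, because it needs as many free parameters as equations. We use a different mechanism. Suppose two signals share their samples, and the coincidence persists as the resolution $\tau$ and the time origin $s$ vary. The sampling times $s-j\tau$ are linear in $j$. Differentiating in $s$ and $\tau$ therefore gives a function $e_1(t)-te_2(t)$ that vanishes at all the sampling times, where $e_1,e_2$ are first-order variations of just \emph{one} of the two signals. Such functions form a space of dimension at most $2D$, so $2D$ samples at a generic resolution force $e_1=te_2$. This identity is the definition of a free frequency.

{\bf Related Work}:
Takens \cite{takens} and Aeyels \cite{aeyels} showed that $2D+1$ samples identify the state of a generic smooth system. Sauer, Yorke and Casdagli \cite{syc} treated fractal sets by perturbing the observable. Prediction at almost every state was proposed in \cite{ssoy}. Bara\'nski, Gutman and \'Spiewak \cite{bgs} proved that almost sure identification needs only half as many lags, again after perturbing the observable. Navarrete and Viswanath \cite{nv} fix the observable and perturb the dynamics. When both are fixed, there are results for linear systems \cite{yap}, and conditions under which some finite number of lags gives an embedding \cite{xu}.

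The closest result is Sontag's \cite{sontag}: for a fixed analytic system, samples at $2D+1$ \emph{independently chosen} generic times separate all distinct signals. Kukavica and Robinson \cite{kr} have a related theorem for attractors of partial differential equations. Equally spaced times form a null set among such choices, so these theorems do not cover a regularly sampled series. Section~\ref{sec:limits} shows that their conclusion about all states is false for equal spacing. We are not aware of an earlier bound, for general $D$, on the number of equally spaced lags for a fixed nonlinear flow and observable.

Our treatment of exceptional sets follows the style of \cite{sontag}. Using two sampling intervals against aliasing is a known device for sinusoids \cite{laskar}. Prediction by analogues goes back to \cite{lorenz,fs}, and the counting argument in Theorem~\ref{thm:knn} is of the kind used in \cite{kp}.

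{\bf Notation}:
Analytic means real-analytic. Manifolds are Hausdorff, second countable and without boundary, and submanifolds are embedded. A subset of an analytic manifold is \emph{thin} if it lies in a countable union of analytic submanifolds of lower dimension. Thin sets have zero volume, and thin subsets of $\R$ are countable. We write $\xi F$ for the derivative of a function $F$ along a vector or vector field $\xi$, and $\phi_*$ for the differential of a map $\phi$. A dot denotes a time derivative, $|\cdot|$ is the Euclidean norm, and $\T=\R/2\pi\mathbb{Z}$.

\section{Prediction from One Resolution}

Let $V$ be a vector field on a state space $M$, with flow $\phi_t$, and let $h:M\to\R$ be the observable. We make the following assumption throughout.

(A1) $M$ is a connected analytic manifold of dimension $D\ge1$, $V$ and $h$ are analytic, and $\phi_t$ is defined for all $t\in\R$.

Unknown parameters may be included as constant coordinates of the state. We do not assume that $h$ distinguishes states. The object to recover is therefore the \emph{signal} of a state $z$,
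\[
S_z(t)=h(\phi_tz),\qquad t\in\R .
\]
At resolution $\tau>0$ the analyst sees $x_n=S_z(n\tau)$. The \emph{pattern} of $z$ with $d$ lags is
\[
\Phi_\tau(z)=\bigl(S_z(-\tau),S_z(-2\tau),\dots,S_z(-d\tau)\bigr).
\]
We call $z$ \emph{aliased} if some $y\in M$ has $\Phi_\tau(y)=\Phi_\tau(z)$ but $S_y\ne S_z$. If $z$ is not aliased, its pattern determines the next value $S_z(0)$, all later values, and all values between the sampling times.

For $\xi\in T_zM$, the \emph{response} $e_\xi(t)=\xi(h\circ\phi_t)$ is the first-order change of the signal when the state moves in direction $\xi$. The responses at $z$ form a space $E_z$ of analytic functions of $t$, of dimension at most $D$. A \emph{free frequency} at $z$ is a function $e\not\equiv0$ such that
\[
e(t)\in E_z\qquad\text{and}\qquad t\,e(t)\in E_z .
\]
The name comes from the signals $\cos(\omega t+\theta)$, whose derivative in $\omega$ is $t$ times their derivative in $\theta$. The definition involves neither the resolution nor a second state.

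\begin{theorem}\label{thm:one}
Assume (A1) and let $d\ge2D$. For all but countably many $\tau>0$ there is a thin set $\Theta_\tau\subset M$ such that the following hold for every $z\notin\Theta_\tau$.
\begin{enumerate}
\item[(i)] If $z$ is aliased, then there is a free frequency $e$ at $z$. If $Vh$ is bounded on $M$, then $e$ can be chosen with $|e(t)|\le C(1+|t|)$ on $\R$.
\item[(ii)] If $z$ is not aliased, then for each compact $K\subset M$ there is $C_z<\infty$ with
\[
|h(y)-h(z)|\le C_z\,|\Phi_\tau(y)-\Phi_\tau(z)|\qquad\text{for all }y\in K .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:one}.

\begin{remark}
The resolution need not be small. Suppose data are recorded every $\delta$ time units and then subsampled with strides $r=1,2,\dots$, as in \cite{yang}. For all but countably many $\delta$, the theorem applies at every resolution $r\delta$, with the same $d$.
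\end{remark}

\begin{remark}
Free frequencies can be excluded by a computation at one point. The $l$th derivative of $e_a-te_b$ at $t=0$ is $a(V^lh)-l\,b(V^{l-1}h)$. Suppose that finitely many of these linear forms in $(a,b)$ have rank $2D$ at some state. By analyticity they have rank $2D$ outside a thin set, and there is no free frequency where they do. The aliased states then form a thin set for all but countably many $\tau$.
\end{remark}

\section{Prediction from Two Resolutions}

A system with free frequencies may be aliased at every resolution, however many lags are used (Section~\ref{sec:tunable}). One sample at a second resolution removes this obstruction, and it lowers the bound on the number of samples from $2D$ to $D+1$.

\begin{theorem}\label{thm:two}
Assume (A1). Let $\tau>0$ lie outside a certain countable set, and let $\tau'>0$ lie outside a countable set depending on $\tau$. Then for every $z$ outside a thin set and every $y\in M$,
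\[
S_y(t)=S_z(t)\ \text{ for }t=-\tau,\dots,-D\tau,-\tau'\qquad\Longrightarrow\qquad S_y=S_z .
\]
\end{theorem}

The proof is in Appendix~\ref{app:two}. It is much simpler than that of Theorem~\ref{thm:one}, because the last sampling time can be moved independently of the others.

\begin{remark}
In general no choice of $D$ sampling times suffices (Section~\ref{sec:mixed}), so further resolutions cannot improve the bound. The second resolution can help even when there are no free frequencies. Section~\ref{sec:tunable} gives such a system that needs four samples at any single resolution but only three at two resolutions.
\end{remark}

\section{Pattern Matching for Ergodic Time Series}

We now draw the state from an invariant measure, so that $x_n$ is stationary. Fix a Riemannian metric on $M$.

(A2) $\mu$ is an ergodic invariant probability measure of the flow, with compact support $K$.

The measure may be singular, and it need not be mixing. Oseledets' theorem \cite{bp} gives a measurable invariant splitting $T_zM=\bigoplus_\chi O^\chi_z$ at almost every $z$, indexed by the Lyapunov exponents $\chi$. Let $\alpha_t^\chi(z)\le\beta_t^\chi(z)$ be the smallest and largest singular values of $\phi_{t*}$ on $O_z^\chi$. Both are $\exp(\chi t+o(|t|))$ as $t\to\pm\infty$.

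(A3) For $\mu$-almost every $z$ and each exponent $\chi$, we have $\beta_t^\chi(z)/\alpha_t^\chi(z)=o(t)$ as $t\to+\infty$. If $M$ is compact, this is required only for $\chi=0$.

The ratio equals $1$ on a one-dimensional space and for an isometry. Hence (A3) holds in each of the following cases:
\begin{itemize}
\item the Lyapunov exponents are simple;
\item $M$ is compact and $\mu$ is hyperbolic, meaning that the zero exponent is simple;
\item the flow is isometric, as in quasi-periodic motion on a torus;
\item $D=3$ and $\mu$ has positive entropy.
\end{itemize}
For the last case, Ruelle's inequality \cite{ruelle} bounds the entropy by the sum of the positive exponents. Applied to $\phi_1$ and $\phi_{-1}$, it gives one positive and one negative exponent. The flow direction has exponent zero, so all three are simple.

Let $D_\mu\le D$ be the least dimension of an analytic submanifold of $M$ with positive $\mu$-measure.

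\begin{theorem}\label{thm:erg}
Assume (A1)--(A3) and let $d\ge\max(2D_\mu,1)$. For all but countably many $\tau>0$ there is a Borel set $G$ with $\mu(G)=1$ such that $S_y=S_z$ whenever $y,z\in G$ and $\Phi_\tau(y)=\Phi_\tau(z)$. In particular, there is a Borel function $f$ such that, almost surely,
\[
x_n=f(x_{n-1},\dots,x_{n-d})\qquad\text{for all }n .
\]
\end{theorem}

The proof is in Appendix~\ref{app:erg}. To learn $f$ we use the predictor of \cite{yang}, restated as Algorithm~\ref{alg}, and one more assumption.

\begin{algorithm}[tb]
\caption{Pattern matching at resolution $\tau$}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE observations $x_1,\dots,x_n$; lag order $d$; number of neighbors $k$
\ENSURE prediction $\hat x_{n+1}$
\STATE Form $\bar x_i=(x_i,\dots,x_{i-d+1})$ for $d\le i\le n$.
\STATE Find the $k$ indices $i<n$ with the smallest $|\bar x_i-\bar x_n|$, breaking ties by index.
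\STATE Return the average of $x_{i+1}$ over these indices.
\end{algorithmic}
\end{algorithm}

(A4) $\mu$ gives no mass to thin sets. There are $C_0,\gamma>0$ such that, for $0<\epsilon\le1$, $K$ can be partitioned into at most $C_0\epsilon^{-\gamma}$ Borel cells of diameter at most $\epsilon$.

The first part holds if $\mu$ has a density, or more generally if it vanishes on sets of Hausdorff dimension at most $D-1$. The second part always holds with $\gamma=D$, and a fractal support may allow a smaller value.

\begin{theorem}\label{thm:knn}
Assume (A1)--(A4) and let $d\ge2D$. For all but countably many $\tau>0$, and each $\eta>0$, there is a constant $C_\eta$ with the following property. Let $z\sim\mu$ and $x_i=S_z(i\tau)+\varepsilon_i$, where the errors are arbitrary random variables with $|\varepsilon_i|\le\sigma$. For $n\ge2d$ and $1\le k\le n-d$, with probability at least $1-\eta$,
\[
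\bigl|\hat x_{n+1}-S_z((n+1)\tau)\bigr|\le C_\eta\bigl(\sigma+(k/n)^{1/\gamma}\bigr).
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:one}, (A4) and Lemma~\ref{lem:nofree} in Appendix~\ref{app:erg}, almost every state satisfies the inequality in Theorem~\ref{thm:one}(ii). The states that satisfy it with a given constant form a closed set. Choose $C_1$ so that this set has measure at least $1-\eta/2$.

Put $z_i=\phi_{i\tau}z$ and $\epsilon=(4C_0k/(\eta n))^{1/\gamma}$. The prediction error never exceeds $2\max_K|h|+\sigma$, so we may assume $\epsilon\le1$ and take the partition in (A4). Let $q_l$ be the probability that fewer than $k$ of $z_0,\dots,z_{l-1}$ lie in the cell of $z_l$. By stationarity, $q_l$ is nonincreasing. Along any orbit this event occurs at most $k$ times in each cell, so $\sum_{l\ge0}q_l\le kC_0\epsilon^{-\gamma}$. Therefore
\[
q_{n-d}\le\frac{kC_0\epsilon^{-\gamma}}{n-d+1}\le\frac\eta2 .
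\]
Thus, with probability at least $1-\eta$, the constant $C_1$ is valid at $z_{n+1}$ and at least $k$ of $z_{d+1},\dots,z_n$ share its cell.

Let $L$ be a Lipschitz constant of $\Phi_\tau$ on $K$, and note that $|\bar x_i-\Phi_\tau(z_{i+1})|\le\sqrt d\,\sigma$. On the above event every selected index has $|\bar x_i-\bar x_n|\le L\epsilon+2\sqrt d\,\sigma$. Hence
\[
|x_{i+1}-h(z_{n+1})|\le\sigma+C_1\bigl(L\epsilon+4\sqrt d\,\sigma\bigr).
\]
Averaging over the selected indices finishes the proof.
\end{proof}

\begin{remark}
Theorems~\ref{thm:erg} and~\ref{thm:knn} use (A3) only to exclude free frequencies. They remain true if one assumes instead that $\mu$-almost no state has one. If $\sigma=0$ and $k/n\to0$, Theorem~\ref{thm:knn} and boundedness give $E(\hat x_{n+1}-x_{n+1})^2\to0$.
\end{remark}

\section{Examples}

\subsection{Mixed Oscillators}\label{sec:mixed}

Let $M=\T^D$ and $\phi_t(\theta)=\theta+t\omega$, with fixed distinct $\omega_1,\dots,\omega_D>0$. For any analytic $h$ the responses are almost periodic. A nonzero response is thus bounded and does not tend to zero, so there are no free frequencies. Theorem~\ref{thm:one} applies however nonlinearly the oscillators are mixed.

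Now take $h=\sum_i\cos\theta_i$, so that different states have different signals. Any $D$ sampling times define an analytic map $F:\T^D\to\R^D$. If its Jacobian vanishes identically, almost every point lies on a fiber of positive dimension. Otherwise almost every point is regular, and by Sard's theorem almost every point is mapped to a regular value. Since $F$ has degree zero, such a value has an even number of preimages. In both cases almost every state shares its samples with another. So $D+1$ in Theorem~\ref{thm:two} is optimal, and $2D$ in Theorem~\ref{thm:one} is optimal for $D=1$.

\subsection{Tunable and Modulated Oscillators}\label{sec:tunable}

Let the state be $(\omega,\theta)\in\R\times\T$, with signal $\cos(\omega t+\theta)$. Adding a multiple of $2\pi/\tau$ to $\omega$ changes no sample. Every state is therefore aliased for every $\tau$ and $d$, and the exception in Theorem~\ref{thm:one} cannot be removed. By Theorem~\ref{thm:two}, three samples at two generic resolutions recover almost every signal.

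Next let the flow be the rotation of $\R^2$, with signals $\cos u(t)$, where $u(t)=z_1\cos t+z_2\sin t$. The responses are periodic, so there are no free frequencies. For $\tau\notin\pi\mathbb{Z}$, the sinusoid
\[
w(t)=2\pi\sin(t+2\tau)/\sin\tau
\]
takes the values $2\pi,0,-2\pi$ at $-\tau,-2\tau,-3\tau$. Thus $\cos u$ and $\cos(u+w)$ have the same three lags, while they are the same signal only if $u=-w/2$. For $\tau\in\pi\mathbb{Z}$ the samples do not depend on $z_2$. So three lags fail at every resolution for almost every state, and $2D$ is optimal for $D=2$. Three samples at two generic resolutions succeed.

\subsection{The Lorenz System}

The Lorenz equations are polynomial with $D=3$. Their flow is complete, because the quadratic terms preserve the Euclidean norm. Take any compactly supported ergodic measure of positive entropy and any analytic observable. By Theorem~\ref{thm:erg}, the observed series is almost surely an autoregression of order six at all but countably many resolutions. This includes the third coordinate, which cannot give an embedding of $\R^3$ because of the symmetry $(z_1,z_2,z_3)\mapsto(-z_1,-z_2,z_3)$.

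\subsection{Limits of the Results}\label{sec:limits}

The exceptional states are needed. On $\T^2$ let $\phi_t(\theta_1,\theta_2)=(\theta_1+t,\theta_2)$ and $h=\prod_{j=1}^d\sin(\theta_1+j\theta_2)$, with $d$ odd. There are no free frequencies. For every $\tau$, the states $(0,\tau)$ and $(\pi,\tau)$ have zero patterns and opposite nonzero signals. So no number of lags depending only on $D$ works at all states.

Analyticity cannot be replaced by smoothness. Take the rotation of $\T$ and a bump function $h$ supported on an arc shorter than $2\pi/(d+1)$. For every $\tau$, a set of states of positive measure has zero pattern, and their signals differ.

Finally, some resolutions must be excluded, as $h=\cos\theta$ and $\tau=2\pi$ show.

\section{Conclusion}

For analytic flows without free frequencies, a generic resolution makes $2D$ lags sufficient at almost every state, with no perturbation of the system or the observable. With a second generic resolution, $D+1$ samples suffice and the condition on frequencies disappears. We have not determined whether (A3) can be dropped from Theorem~\ref{thm:erg}, whether $2D$ is optimal for $D\ge3$, or whether $D_\mu$ can be replaced by a fractal dimension. Noise that enters the dynamics is outside the scope of these results.

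\appendix

\section{Proof of Theorem \ref{thm:one}}\label{app:one}

We start with three lemmas of a standard kind. Recall that the zero set of an analytic function $F\not\equiv0$ on a connected chart is covered by countably many analytic hypersurfaces. Indeed, each zero has finite order, so it lies in one of the sets $\{\partial^\kappa F=0,\ \nabla\partial^\kappa F\ne0\}$. Call a closed set \emph{analytic} if it is locally the common zero set of finitely many analytic functions. By the identity theorem, a proper analytic subset of a connected manifold is thin.

\begin{lemma}\label{lem:section}
Let $\pi:Q\to P$ be an analytic map of analytic manifolds with $\dim P\ge1$, and let $Z\subset Q$ be analytic. There is a thin set $\Theta\subset P$ with the following property. For every $w\in Z$ with $\pi(w)\notin\Theta$, the map $\pi$ has an analytic right inverse near $\pi(w)$ that takes values in $Z$ and sends $\pi(w)$ to $w$.
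\end{lemma}

\begin{proof}
We use induction on $\dim Q$. In dimension zero, take $\Theta=\pi(Q)$. In general, a countable union of thin sets is thin. So we may assume that $Q$ is a connected chart mapped into a chart of $P$, and that $Z=\{F=0\}$ for one analytic $F$, a sum of squares.

If $F\not\equiv0$, cover $Z$ by countably many hypersurfaces and apply the induction hypothesis to each. If $F\equiv0$, let $r$ be the largest rank of $\pi$, and choose an $r\times r$ minor of its Jacobian that is not identically zero. Treat the zero set of this minor by induction in the same way. On its complement $\pi$ has constant rank $r$. The constant rank theorem gives the required right inverses if $r=\dim P$, and shows that the image is thin if $r<\dim P$.
\end{proof}

We call these right inverses \emph{sections}. The lemma has the following consequence.

\medskip
\noindent\emph{Slicing.} If $\Theta\subset M\times(0,\infty)$ is thin, then $\Theta_\tau=\{z:(z,\tau)\in\Theta\}$ is thin for all but countably many $\tau$.
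\medskip

To see this, apply Lemma~\ref{lem:section} to the coordinate $\tau$ on each submanifold $Z=Q$ in a countable cover of $\Theta$. All but countably many $\tau$ are then regular values on every such $Q$. The corresponding slices are empty or are submanifolds of dimension $\dim Q-1<D$.

\begin{lemma}\label{lem:sample}
Let $\mathcal F$ be an $m$-dimensional space of analytic functions on $\R$. For some $\tau>0$, the map $g\mapsto(g(-\tau),\dots,g(-m\tau))$ is a bijection from $\mathcal F$ to $\R^m$.
\end{lemma}

\begin{proof}
Choose a basis $g_i(t)=t^{l_i}+O(t^{l_i+1})$ with $l_1<\dots<l_m$. As $\tau\to0$,
\[
\det[g_i(-j\tau)]=\tau^{l_1+\dots+l_m}\bigl(\det[(-j)^{l_i}]+O(\tau)\bigr).
\]
By Descartes' rule of signs, a nonzero polynomial with at most $m$ monomials has at most $m-1$ negative roots. So the determinant on the right is nonzero.
\end{proof}

Put
\[
\rho=\max_z\dim E_z\le D,\qquad \nu=\max_z\dim(E_z+tE_z)\le2D .
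\]
If $\rho=0$, then $h$ is constant and all the claims are trivial. Assume $\rho\ge1$, and let $\Psi_\tau(z)=(S_z(-\tau),\dots,S_z(-\rho\tau))$. Consider two conditions on a pair $(z,\tau)$.

\begin{itemize}
\item[(R1)] Evaluation at $-\tau,\dots,-\rho\tau$ maps $E_z$ onto $\R^\rho$. Equivalently, $\Psi_\tau$ is a submersion at $z$.
\item[(R2)] Evaluation at $-\tau,\dots,-\nu\tau$ maps $E_z+tE_z$ onto $\R^\nu$.
\end{itemize}

By the maximality of $\rho$ and $\nu$, each evaluation map is injective whenever it is onto. Each condition says that a matrix with locally analytic entries has full row rank, and each holds somewhere by Lemma~\ref{lem:sample}. Since $M\times(0,\infty)$ is connected, each holds on an open set with thin complement.

The next lemma is the usual functional dependence argument; compare \cite[Lemma 2.3]{sontag}.

\begin{lemma}\label{lem:factor}
If (R1) holds at $(y_0,\tau_0)$, there is an analytic function $H$ such that $S_y(t)=H(\Psi_\tau(y),\tau,t)$ for all $(y,\tau)$ near $(y_0,\tau_0)$ and all $t\in\R$.
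\end{lemma}

\begin{proof}
Complete $(\Psi_\tau(y),\tau)$ to analytic coordinates on a box where (R1) holds. If $\xi$ is one of the added coordinate directions, then $e_\xi$ vanishes at $-\tau,\dots,-\rho\tau$. Hence $e_\xi\equiv0$, and $S_y(t)$ does not depend on the added coordinates.
\end{proof}

\paragraph{The exceptional set.}
Until Step 3 we use only $d\ge D$. Define analytic sets
\begin{align*}
Z&=\{(z,y,\tau):\Phi_\tau(z)=\Phi_\tau(y)\},\\
Z'&=\{(z,y,\tau)\in Z:\dot S_z(-j\tau)=\dot S_y(-j\tau)\text{ for }1\le j\le d\}.
\end{align*}
Apply Lemma~\ref{lem:section} to both, with $\pi(z,y,\tau)=(z,\tau)$. Let $\Theta$ be the union of the two resulting thin sets and the set where (R1) or (R2) fails. By slicing, $\Theta_\tau$ is thin for all but countably many $\tau$.

Fix $(z_0,\tau_0)\notin\Theta$ and any $y_0$ with $(z_0,y_0,\tau_0)\in Z$.

\paragraph{Step 1: the coincidence extends to a family.}
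A section of $Z$ gives an analytic map $Y(z,\tau)$ with $Y(z_0,\tau_0)=y_0$ and $\Phi_\tau(Y(z,\tau))=\Phi_\tau(z)$. Since $\Psi_{\tau_0}$ is a submersion at $z_0$, the chain rule shows that (R1) also holds at $(y_0,\tau_0)$.

We now exchange the roles of the two states. The submersion $(z,\tau)\mapsto(\Psi_\tau(z),\tau)$ has a local analytic right inverse through $(z_0,\tau_0)$. Composing it with $(y,\tau)\mapsto(\Psi_\tau(y),\tau)$ gives an analytic map $X(y,\tau)$ with
\[
X(y_0,\tau_0)=z_0,\qquad\Psi_\tau(X(y,\tau))=\Psi_\tau(y).
\]
The state $y'=Y(X(y,\tau),\tau)$ is near $y_0$ and satisfies $\Psi_\tau(y')=\Psi_\tau(y)$. By Lemma~\ref{lem:factor}, $S_{y'}=S_y$. As $\Phi_\tau(y')=\Phi_\tau(X(y,\tau))$, we obtain
\begin{equation}\label{eq:branch}
S_{X(y,\tau)}(-j\tau)=S_y(-j\tau),\qquad1\le j\le d,
\end{equation}
on a neighborhood $W$ of $(y_0,\tau_0)$. Shrink $W$ so that (R2) holds at $(X(y,\tau),\tau)$ for all $(y,\tau)\in W$.

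\paragraph{Step 2: if $(z_0,y_0,\tau_0)\in Z'$, the signals agree.}
Restrict a section of $Z'$ to $z=z_0$. This gives an analytic curve $y(\tau)$ with $y(\tau_0)=y_0$ and $(z_0,y(\tau),\tau)\in Z'$. Let $\xi(\tau)$ be its velocity. Differentiating $S_{y(\tau)}(-j\tau)=S_{z_0}(-j\tau)$ gives
\[
e_{\xi(\tau)}(-j\tau)=j\bigl(\dot S_{y(\tau)}(-j\tau)-\dot S_{z_0}(-j\tau)\bigr)=0,\qquad1\le j\le d .
\]
For $\tau$ near $\tau_0$, (R1) holds at $(y(\tau),\tau)$, so $e_{\xi(\tau)}\equiv0$. Hence $S_{y(\tau)}=S_{y_0}$. The equality of the first lags now reads $S_{y_0}(-\tau)=S_{z_0}(-\tau)$ on an interval of $\tau$. By analyticity, $S_{y_0}=S_{z_0}$.

\paragraph{Step 3: otherwise there is a free frequency.}
Suppose $S_{y_0}\ne S_{z_0}$, so that $(z_0,y_0,\tau_0)\notin Z'$. For $(y,\tau)\in W$, define two tangent vectors at $X=X(y,\tau)$ by
\[
a=\partial_\tau X,\qquad b=X(\cdot,\tau)_*V(y)-V(X).
\]
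For $\lambda\in\R$, define functions on $W$ by
\[
F_\lambda=S_X(\lambda\tau),\qquad p_\lambda=\dot S_X(\lambda\tau),\qquad u_\lambda=e_b(\lambda\tau).
\]
Let $V$ act on the variable $y$, and put $L_\lambda=\partial_\tau-\lambda V$. The response of the vector $V(X)$ is $\dot S_X$, so
\begin{equation}\label{eq:derivs}
VF_\lambda=p_\lambda+u_\lambda,\qquad\partial_\tau F_\lambda=e_a(\lambda\tau)+\lambda p_\lambda .
\end{equation}
Therefore
\begin{equation}\label{eq:key}
L_\lambda F_\lambda=e_a(\lambda\tau)-\lambda\,e_b(\lambda\tau).
\end{equation}
For $\lambda=-1,\dots,-d$, equation \eqref{eq:branch} says that $F_\lambda=S_y(\lambda\tau)$ on $W$, and $L_\lambda$ annihilates this function. Thus the function $\tau e_a(t)-te_b(t)$, which belongs to $E_X+tE_X$, vanishes at $t=-\tau,\dots,-d\tau$. Since $d\ge2D\ge\nu$, (R2) implies
\begin{equation}\label{eq:free}
\tau e_a(t)=t\,e_b(t)\qquad\text{for all }t\in\R\text{ and }(y,\tau)\in W .
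\end{equation}
At $(y_0,\tau_0)$, equations \eqref{eq:branch} and \eqref{eq:derivs} give
\[
e_b(-j\tau_0)=\dot S_{y_0}(-j\tau_0)-\dot S_{z_0}(-j\tau_0),\qquad 1\le j\le d .
\]
This is nonzero for some $j$, because the triple is not in $Z'$. Hence $e_b$ is a free frequency at $z_0$.

\paragraph{Step 4: the growth bound.}
Suppose also that $|Vh|\le B$. Then $|p_\lambda|\le B$ on $W$ for all $\lambda$. By \eqref{eq:key} and \eqref{eq:free}, $L_\lambda F_\lambda=0$ on $W$ for every real $\lambda$. Since $V$ commutes with $L_\lambda$,
\[
L_\lambda(p_\lambda+u_\lambda)=0 .
\]
Next differentiate $L_\lambda F_\lambda=0$ in $\lambda$, using $\partial_\lambda F_\lambda=\tau p_\lambda$. This gives $L_\lambda(\tau p_\lambda)=p_\lambda+u_\lambda$, that is, $\tau L_\lambda p_\lambda=u_\lambda$. Combining the two identities,
\[
L_\lambda(\tau u_\lambda)=u_\lambda-\tau L_\lambda p_\lambda=0 .
\]
So $p_\lambda+u_\lambda$ and $\tau u_\lambda$ are both constant along the integral curve $s\mapsto(\phi_{-\lambda s}y_0,\tau_0+s)$ of $L_\lambda$, as long as it stays in $W$.

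There is $\delta>0$, independent of $\lambda$, such that the curve stays in $W$ for $0\le s\le s_\lambda:=\delta/(1+|\lambda|)$. Between its endpoints $p_\lambda$ changes by $u_\lambda(y_0,\tau_0)\,s_\lambda/(\tau_0+s_\lambda)$. This change has size at most $2B$. Therefore the free frequency at $z_0$ satisfies
\[
|e_b(\lambda\tau_0)|\le2B\,\frac{\tau_0+\delta}{\delta}\,(1+|\lambda|),\qquad\lambda\in\R .
\]
This completes the proof of (i).

\paragraph{Step 5: the Lipschitz bound.}
Suppose $z_0$ is not aliased, and let $y_0\in K$ be arbitrary. If $\Phi_{\tau_0}(y_0)\ne\Phi_{\tau_0}(z_0)$, continuity gives the inequality in (ii) near $y_0$, with some constant. Otherwise $h(y_0)=h(z_0)$. By Step 1 and Lemma~\ref{lem:factor}, $h$ is then an analytic function of $\Psi_{\tau_0}$ near $y_0$, which again gives the inequality near $y_0$. Finitely many such neighborhoods cover $K$, and (ii) follows. \qed

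\section{Proof of Theorem \ref{thm:two}}\label{app:two}

Construct $\Theta$ as above with $d=D$, and fix $\tau$ such that $\Theta_\tau$ is thin. Apply Lemma~\ref{lem:section} to
\[
Z''=\{(z,y,s)\in M\times M\times(0,\infty):\ \Phi_\tau(z)=\Phi_\tau(y),\ S_z(-s)=S_y(-s)\}
\]
with $\pi(z,y,s)=(z,s)$. Call the resulting thin set $\Theta''$. Its slice $\Theta''_{\tau'}$ is thin for all but countably many $\tau'$.

Let $z\notin\Theta_\tau\cup\Theta''_{\tau'}$ and $(z,y_0,\tau')\in Z''$. A section gives a curve $y(s)$, defined near $\tau'$, with
\[
y(\tau')=y_0,\qquad\Phi_\tau(y(s))=\Phi_\tau(z),\qquad S_{y(s)}(-s)=S_z(-s).
\]
By Step 1, (R1) holds at $(y_0,\tau)$. Lemma~\ref{lem:factor} then shows that $S_{y(s)}=S_{y_0}$ for $s$ near $\tau'$. So $S_{y_0}$ and $S_z$ agree on an interval, and hence everywhere. \qed

\section{Proof of Theorem \ref{thm:erg}}\label{app:erg}

We first exclude the free frequencies produced by Theorem~\ref{thm:one}. We then deal with measures that are carried by thin sets.

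\begin{lemma}\label{lem:nofree}
Assume (A1)--(A3). For $\mu$-almost every $z$ the following holds. If $M$ is not compact, there is no free frequency at $z$. If $M$ is compact, there is no free frequency at $z$ with $|e(t)|\le C(1+|t|)$.
\end{lemma}

\begin{proof}
Write $\|g\|_t=\max_{[t,t+1]}|g|$, and let $U_z^\chi=\{\xi\in O_z^\chi:e_\xi\equiv0\}$. The identity $e_\xi(t+s)=e_{\phi_{t*}\xi}(s)$ shows that these subspaces are invariant. By analyticity, $\xi\mapsto\|e_\xi\|_0$ induces a norm on $O_z^\chi/U_z^\chi$. Hence there is a measurable $c^\chi(z)>0$ with
\[
\|e_\xi\|_0\ge c^\chi(z)\operatorname{dist}(\xi,U_z^\chi),\qquad\xi\in O_z^\chi .
\]
By Poincar\'e recurrence, for almost every $z$ there is a set of times $R^\chi$, unbounded above and below, on which $c^\chi(\phi_tz)$ is bounded away from zero. Fix such a $z\in K$ at which Oseledets' theorem and (A3) also apply.

For $\xi\in O_z^\chi$ we have $\operatorname{dist}(\phi_{t*}\xi,U^\chi_{\phi_tz})\ge\alpha_t^\chi\operatorname{dist}(\xi,U_z^\chi)$. So if $e_\xi\not\equiv0$, there are constants $c,C>0$ such that
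\begin{equation}\label{eq:size}
\|e_\xi\|_t\ge c\,\alpha_t^\chi\quad(t\in R^\chi),\qquad\|e_\xi\|_t\le C\beta_t^\chi\quad(t\in\R).
\end{equation}
The upper bound uses the compactness of $K$.

Suppose that $e_a=te_b\not\equiv0$, and decompose $a=\sum a_\chi$ and $b=\sum b_\chi$ along the Oseledets splitting. Let $\chi$ be the largest exponent for which $e_{a_\chi}$ or $e_{b_\chi}$ is nonzero.

If $M$ is compact and $e_b$ grows at most linearly, we claim that $\chi=0$. Let $\xi$ be $a$ or $b$, so that $e_\xi$ grows at most polynomially. Consider the components of $\xi$ with nonzero response. If the largest of their exponents were positive, \eqref{eq:size} would make $\|e_\xi\|_t$ exponentially large along a sequence $t\to+\infty$. If the smallest were negative, the same would happen as $t\to-\infty$. This proves the claim. In both cases of the lemma, therefore, (A3) gives $\beta_t^\chi=o(t\alpha_t^\chi)$.

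Put $g=e_{a_\chi}-te_{b_\chi}$. Since $e_a-te_b=0$, the function $-g$ is the sum of the corresponding terms with smaller exponents. Thus $\|g\|_t\le\exp((\chi-\epsilon)t)$ for some $\epsilon>0$ and all large $t$. On the other hand, for large $t\in R^\chi$, \eqref{eq:size} gives
\[
\|g\|_t\ge
\begin{cases}
c\,t\,\alpha_t^\chi-C\beta_t^\chi\ge\alpha_t^\chi&\text{if }e_{b_\chi}\not\equiv0,\\
c\,\alpha_t^\chi&\text{if }e_{b_\chi}\equiv0.
\end{cases}
\]
This contradicts $\alpha_t^\chi=\exp(\chi t+o(t))$.
\end{proof}

If $D_\mu=0$, then $\mu$ is concentrated at an equilibrium and the theorem is trivial. Assume $D_\mu\ge1$.

\begin{lemma}\label{lem:carrier}
Assume (A1) and (A2). There are a connected analytic manifold $N$ of dimension $D_\mu$, a complete analytic flow on $N$, and an analytic immersion $\iota:N\to M$ that intertwines the two flows and satisfies $\mu(\iota(N))=1$.
\end{lemma}

\begin{proof}
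Let $N_0$ be a connected analytic submanifold of dimension $D_\mu$ with $\mu(N_0)>0$. Each orbit visits the part of $N_0$ where $V$ is not tangent at only countably many times, since those times are isolated. By invariance and Fubini's theorem, that part has measure zero. The tangency set is thus an analytic subset of $N_0$ with positive measure. By the minimality of $D_\mu$ it is not thin, so it equals $N_0$.

Form $N$ from the disjoint union of the submanifolds $\phi_t(N_0)$, $t\in\R$. Identify two points if they are the same point of $M$ and the two submanifolds coincide near it. Let $\iota$ be the natural map to $M$.

The space $N$ is Hausdorff. Indeed, suppose two of the submanifolds pass through a point and share open pieces arbitrarily close to it. By the identity theorem they coincide near that point. Since $V$ is tangent to $N_0$, the pieces with rational $t$ already cover $N$, so $N$ is second countable. The maps $\phi_t$ act on $N$, and they form the flow of the lift of $V$. Every orbit in $N$ meets the connected piece $N_0$, so $N$ is connected. Finally, $\iota(N)$ is an invariant Borel set of positive measure, and hence of full measure.
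\end{proof}

Apply Theorem~\ref{thm:one} to $N$ and the observable $h\circ\iota$. For all but countably many $\tau$ we obtain a thin set $\Theta_\tau\subset N$. Its image under $\iota$ is covered by countably many analytic submanifolds of dimension less than $D_\mu$, so it has measure zero. Let $G$ be a $\sigma$-compact set of full measure inside $\iota(N)\setminus\iota(\Theta_\tau)$ on which the conclusion of Lemma~\ref{lem:nofree} holds.

Suppose that $y,z\in G$ have the same pattern and different signals. A lift of $z$ to $N$ is then aliased and lies outside $\Theta_\tau$, so it has a free frequency. Every response on $N$ is a response on $M$, so this is a free frequency at $z$. If $M$ is compact, then $Vh$ is bounded and the free frequency can be chosen to grow at most linearly. In either case we contradict Lemma~\ref{lem:nofree}.

We may therefore define $f(\Phi_\tau(z))=h(z)$ for $z\in G$, and $f=0$ outside $\Phi_\tau(G)$. This function is continuous on the image of each compact subset of $G$, so it is Borel. Almost surely $\phi_{n\tau}z\in G$ for all $n$, which gives the autoregression. \qed

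\end{document}
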